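\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\imp}{\sqsubseteq}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\rh}[1]{\overrightarrow{#1}}
\newcommand{\lh}[1]{\overleftarrow{#1}}
\newcommand{\cv}{^{\smile}}
\newcommand{\cp}{\mathbin{;}}
\newcommand{\Rel}{\mathrm{Rel}}

\begin{document}

\title{\textbf{Commutative Information Algebras:\\ Word Problem and Relational Representation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A commutative information algebra is a semilattice with commuting existential quantifiers, one for each question. We determine the finite lattices of questions over which these algebras have a solvable word problem: they are the lattices without a crown. Over such a lattice all finitely presented algebras are residually finite, and over any other finite lattice some finitely presented algebra has an unsolvable word problem. The same holds for Boolean information algebras. We then take the questions to be sets of variables and ask which information algebras embed into products of algebras of relations under join and projection. For a finite lattice of questions there are three cases. If every question has at most two lower covers, all algebras do. If this fails but there is no crown, the representable algebras form a proper subvariety, defined by the fusion law of local computation. If there is a crown, they do not form a variety, their identities have no finite basis, and representability of finite algebras is undecidable. This last case is proved by reduction from known theorems on binary relations.
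\end{abstract}

\tableofcontents

\section{Introduction and Overview}

An information algebra describes how pieces of information are combined, and how the part of a piece which concerns a given question is extracted \cite{Ko}. The guiding example comes from databases: a question is a set of variables, a piece of information is a relation, combination is join and extraction is projection. In domain-free form these are the \emph{multivariate} algebras. Kohlas and Schmid show that every commutative information algebra is an algebra of sets, with extraction given by commuting equivalence relations on some universe \cite{KS}. That universe need not be a space of tuples.

Two basic questions remain. Can one decide what follows from the axioms and finitely many stated relations between pieces of information? And when does an abstract algebra come from a database? We answer both for every finite lattice of questions. The answers depend on whether the lattice contains a \emph{crown}, that is, elements $a_i,b_i$ ($i\in\Zn$, $n\geq3$) with $a_i\leq b_k$ iff $k\in\{i-1,i\}$. The finite lattices without crowns are the dismantlable ones, and they include all planar lattices \cite{KR}.

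Section \ref{sec:alg} sets up the algebras. Section \ref{sec:word} shows that the word problem over a finite lattice of questions is solvable iff there is no crown, with or without Boolean operations. Along any crown we simulate a group, using only the fact that the quantifiers commute in pairs. The countermodels are not spaces of tuples, and Proposition \ref{prop:sep} shows that in general they cannot be.

Sections \ref{sec:pos} and \ref{sec:neg} treat embeddings into products of multivariate algebras, in the signature of combination, extraction, $0$ and $1$. Without crowns, an algebra has such an embedding iff it satisfies the law behind Shenoy's fusion algorithm \cite{Sh}. With a crown, no set of identities characterizes these algebras. Both statements allow infinitely many questions. If the lattice is finite and has a crown, then moreover the identities of the multivariate algebras have no finite basis, and the existence of an embedding is undecidable for finite algebras. Section \ref{sec:class} collects the results and identifies the finite lattices for which the original axioms already guarantee an embedding.

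The closest earlier work concerns the lattice of \emph{all} subsets of $n$ variables. Boolean information algebras are then the diagonal-free cylindric algebras. For $n=2$ they are representable and have a decidable equational theory \cite{HMT}. For $n\geq3$ their equational theory is undecidable \cite{Ma}, and so is representability of finite algebras \cite{HHK}. For $n\geq 3$ it is also known that neither the representable semilattice subreducts nor their identities are finitely axiomatizable \cite{HM,DM}. With equality and infinitely many variables, on the other hand, there is a simple axiomatization \cite{KoS}. Decidability for some special lattices of sets of variables occurs in the logic of agency \cite{Sc}. We use the standard techniques of filtration, step-by-step construction and random labeling, and the passage from local to global consistency for acyclic databases \cite{BFMY}. Section \ref{sec:neg} rests on three published theorems about binary relations, which are stated there.

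We write $fx$ for $f(x)$ when no confusion can arise. Indices along a crown or cycle are read modulo its length.

\section{Information Algebras over a Scheme}\label{sec:alg}

\subsection{Structures}\label{sub:struct}

A \emph{scheme} is a family $Q$ of subsets of a set $V$ of variables which contains $\emptyset$ and $V$ and is closed under binary intersection. It is \emph{finite} if $V$ is finite, and is then a lattice under inclusion.

\begin{definition}
A \emph{$Q$-algebra} is a commutative idempotent monoid $(\Phi;\cdot,1)$ with a null element $0$ and operations $\eps_x$, $x\in Q$, satisfying
\begin{gather*}
\eps_x0=0,\qquad \phi\cdot\eps_x\phi=\phi,\qquad \eps_x(\eps_x\phi\cdot\psi)=\eps_x\phi\cdot\eps_x\psi,\\
\eps_x\eps_y\phi=\eps_{x\cap y}\phi,\qquad \eps_V\phi=\phi .
\end{gather*}
In a \emph{Boolean} $Q$-algebra the semilattice is Boolean and complementation is a further operation.
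\end{definition}

Write $\phi\imp\psi$, and say that $\phi$ \emph{implies} $\psi$, if $\phi\cdot\psi=\phi$. This is the converse of the information order; for sets it will be inclusion. Each $\eps_x$ preserves $\imp$. Its image $\eps_x\Phi$ consists of its fixed points, contains $0$ and $1$, and is closed under combination \cite{KS}. In the Boolean case it is also closed under complements \cite{Ha}.

Indexing by a scheme loses nothing. Let $(\Phi;E)$ be an information algebra in the sense of \cite{KS}. Adjoin to $E$ the identity and the operator $\tau$ with $\tau0=0$ and $\tau\phi=1$ for $\phi\neq0$. Put $V=E\setminus\{\tau\}$ and $x_\eps=\{\eta\in V:\eps\circ\eta=\eta\}$. The sets $x_\eps$ form a scheme $Q$ isomorphic to the semigroup $E$, and $\Phi$ is a $Q$-algebra. In the same way every finite lattice is isomorphic to a finite scheme.

\subsection{Set Algebras}

Let $W$ carry equivalences $\equiv_x$, $x\in Q$, such that $\equiv_V$ is equality and $\equiv_y$ refines $\equiv_x$ whenever $x\subseteq y$. A family of pairs $(x_k,w_k)\in Q\times W$ is \emph{compatible} if $w_j\equiv_{x_j\cap x_k}w_k$ for all $j,k$. A \emph{gluing} of the family is an element $w$ with $w\equiv_{x_k}w_k$ for all $k$.

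\begin{definition}
$W$ is a \emph{frame} if every compatible family with two members has a gluing. The frame is \emph{full} if every nonempty compatible family has a gluing, and \emph{connected} if $\equiv_\emptyset$ has exactly one class.
\end{definition}

The power set $P(W)$ of a frame is a $Q$-algebra under intersection and the saturation operators $\sigma_x$ of the relations $\equiv_x$. A product $T=\prod_{v\in V}D_v$ of nonempty \emph{domains} is a frame, with $t\equiv_xt'$ iff $t|x=t'|x$. Its algebra $P(T)$ is a \emph{multivariate} algebra. A $Q$-algebra is \emph{representable} if it embeds into a direct product of multivariate $Q$-algebras.

\begin{definition}
The \emph{fusion law} consists of the identities
\[
\eps_y(\eps_z\phi\cdot\eps_{z_1}\phi_1\cdots\eps_{z_m}\phi_m)=\eps_y(\eps_s\phi\cdot\eps_{z_1}\phi_1\cdots\eps_{z_m}\phi_m),
\]
where all indices lie in $Q$ and $z\cap(y\cup z_1\cup\dots\cup z_m)\subseteq s\subseteq z$.
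\end{definition}

So variables which occur in only one factor, and not in the query, may be eliminated from that factor first. We may take the $z_i$ distinct, so a finite scheme gives finitely many identities. They hold in multivariate algebras: a tuple of $\sigma_sX$ can be moved into $\sigma_zX$ by changing only its values on $z\setminus s$, and this set misses $y$ and all $z_i$.

The embedding in the next proposition is a variant of those in \cite{KS}.

\begin{proposition}\label{prop:frame}
Every $Q$-algebra $\Phi$ embeds into $P(W)$ for a frame $W$, which is finite if $\Phi$ is finite, and full if $\Phi$ satisfies the fusion law. If $\Phi$ is Boolean, the embedding may be chosen to preserve complements.
\end{proposition}

\begin{proof}
An \emph{ideal} is a nonempty subset of $\Phi$ which is closed under combination and contains everything implied by its members. Let $W$ be the set of \emph{proper} ideals, those omitting $0$. Put $I\equiv_xJ$ iff $I\cap\eps_x\Phi=J\cap\eps_x\Phi$. The map $\phi\mapsto X_\phi=\{I\in W:\phi\in I\}$ preserves combination, $0$ and $1$. Principal ideals show that it is injective.

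Clearly $\sigma_xX_\phi\subseteq X_{\eps_x\phi}$. Conversely let $\eps_x\phi\in I$, and let $J$ be generated by $\phi$ and $I\cap\eps_x\Phi$. If $\chi\in J\cap\eps_x\Phi$, then $\phi\cdot\psi\imp\chi$ for some $\psi\in I\cap\eps_x\Phi$. Applying $\eps_x$ gives $\eps_x\phi\cdot\psi\imp\chi$, so $\chi\in I$. Thus $J$ is proper and $J\equiv_xI$, that is, $I\in\sigma_xX_\phi$.

Let $(x_k,I_k)$ be a compatible family, and let $J$ be generated by the sets $I_k\cap\eps_{x_k}\Phi$. By the same argument, $J$ is proper and is a gluing provided that
\begin{equation}\label{eq:collect}
\eps_{x_k}\Big(\prod_{i\in K}\phi_i\Big)\in I_k
\end{equation}
whenever $K$ is finite, $k\in K$ and $\phi_i\in I_i\cap\eps_{x_i}\Phi$. For $K=\{k\}$ this is trivial. For $K=\{k,i\}$ the element is $\phi_k\cdot\eps_{x_i\cap x_k}\phi_i$, which lies in $I_k$ by compatibility. So $W$ is a frame.

For larger $K$ we need $Q$ to have no crown, and \emph{fullness is asserted and used only under this assumption}. By Lemma \ref{lem:crown} and fact (H1) below, there are then $i\in K\setminus\{k\}$ and $j\in K\setminus\{i\}$ such that $x_i$ meets the union of the other sets inside $s=x_i\cap x_j$. The fusion law lets us replace $\phi_i$ in (\ref{eq:collect}) by $\eps_s\phi_i$. This element lies in $I_j\cap\eps_{x_j}\Phi$ and can be absorbed into $\phi_j$. Induction on $|K|$ gives (\ref{eq:collect}).

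In the Boolean case use the maximal proper ideals, and extend each ideal $J$ above to a maximal one. This does not change the relevant intersections with the sets $\eps_x\Phi$, since they already contain one element of each complementary pair in $\eps_x\Phi$.
\end{proof}

\subsection{Crowns and Cycles}

A \emph{cycle} in a family of sets consists of $n\geq3$ distinct points $v_i$ and members $e_i$ of the family ($i\in\Zn$) such that
\[
e_i\cap C=\{v_i,v_{i+1}\},\qquad\text{where } C=\{v_0,\dots,v_{n-1}\}.
\]
Families without cycles are known as $\beta$-acyclic. They have the following properties.

\begin{itemize}
\item[(H1)] In a finite list $x_1,\dots,x_m$ of members, $m\geq2$, there are at least two positions $i$ for which some $j\neq i$ satisfies $x_i\cap\bigcup_{k\neq i}x_k\subseteq x_j$. These are the leaves of a join tree \cite{BFMY,Fa}.
\item[(H2)] If the set of points is finite and nonempty, there is a point such that the members containing it form a chain \cite{BK}.
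\end{itemize}

\begin{lemma}\label{lem:crown}
A scheme has a crown iff it has a cycle.
\end{lemma}

\begin{proof}
A cycle gives the crown $a_i=e_{i-1}\cap e_i$, $b_i=e_i$. Suppose there is a crown but no cycle. Applying (H1) to the $b_i$ gives $i\neq j$ with $a_i,a_{i+1}\subseteq b_j$. Then $j\in\{i-1,i\}\cap\{i,i+1\}=\{i\}$, a contradiction.
\end{proof}

The next lemma is a form of the dismantling theorem of \cite{KR}.

\begin{lemma}\label{lem:dismantle}
A finite crown-free scheme with at least three members has a member with exactly one lower cover and exactly one upper cover.
\end{lemma}

\begin{proof}
Let $L$ be the nonempty set of join-irreducible members other than $V$. The sets $L_x=\{d\in L:d\subseteq x\}$, $x\in Q$, have no cycle, since a cycle would be a crown. By (H2) there is $d\in L$ for which the sets $L_x$ with $x\supseteq d$ form a chain. Every $x\neq V$ is the join of $L_x$, so the members above $d$ form a chain.
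\end{proof}

\begin{lemma}\label{lem:short}
Let $(v_i,e_i)_{i\in\Zn}$ be a shortest cycle of $Q$. For $x\in Q$ and $u\in V$, each of the sets $\{i:v_i\in x\}$ and $\{i:u\in e_i\}$ is empty, a singleton, a pair $\{i,i+1\}$, or all of $\Zn$.
\end{lemma}

\begin{proof}
Any other subset of $\Zn$ contains some $i$ and $i+k$, with $2\leq k\leq n-2$, and nothing in between. In the first case $v_i,\dots,v_{i+k}$ and $e_i,\dots,e_{i+k-1},x$ form a shorter cycle. In the second case $u,v_{i+1},\dots,v_{i+k}$ and $e_i,\dots,e_{i+k}$ do.
\end{proof}

Whenever $Q$ has a crown we fix a shortest cycle and put $s_i=e_{i-1}\cap e_i$. We call $x\cap C$ the \emph{trace} of $x$. The trace of $s_i$ is $\{v_i\}$.

\subsection{Examples}

Chains are crown-free. So is the scheme of all intervals in a finite sequence of variables, where every question has at most two lower covers. The scheme $\{\emptyset,\{1\},\{2\},\{3\},\{1,2,3\}\}$ is crown-free, but its top has three lower covers. The \emph{$n$-gon} is the scheme on $n\geq3$ variables consisting of $\emptyset$, $V$, the singletons and the pairs $\{v_i,v_{i+1}\}$. It has a crown. For $n=3$ it is the power set of $V$.

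\section{The Word Problem}\label{sec:word}

In this section $Q$ is finite, so the $Q$-algebras form a finitely based variety.

\subsection{Crown-free Schemes}

An \emph{$x$-feature} on a frame is a function with finite range which is constant on $\equiv_x$-classes.

\begin{lemma}\label{lem:filter}
Let $Q$ be crown-free, let $W$ be a frame, and let $f_x$ be an $x$-feature for each $x\in Q$. There are $x$-features $g_x$, with $g_x$ determining $f_x$, which have the following property. Write $w\approx_xw'$ if $g_yw=g_yw'$ for all $y\subseteq x$. If $w_1\approx_{x\cap y}w_2$, then some $w$ satisfies $w\approx_xw_1$ and $w\approx_yw_2$.
\end{lemma}

\begin{proof}
The property is trivial for comparable $x,y$, which settles the case $|Q|\leq2$. Otherwise take $d$ as in Lemma \ref{lem:dismantle}, with lower cover $c$ and upper cover $u$. Then $Q'=Q\setminus\{d\}$ is a crown-free scheme. Replace $f_u$ by $(f_u,f_d)$, and replace $f_c$ by
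\[
w\mapsto\big(f_cw,\ \{f_dw':w'\equiv_cw\}\big).
\]
By induction obtain features $g_x$ for $x\in Q'$, and put $g_d=f_d$. Since $g_u$ determines $f_d$, adding $g_d$ does not change $\approx_x$ for $x\in Q'$.

It remains to treat $x=d$ with $y$ incomparable to $d$. Then $d\cap y=c\cap y$, so by induction there is $w'$ with $w'\approx_cw_1$ and $w'\approx_yw_2$. By the choice of the new $c$-feature there is $w''\equiv_cw'$ with $f_dw''=f_dw_1$. Thus $w''\approx_dw_1$. As $w''\equiv_{d\cap y}w'$, the frame contains $w$ with $w\equiv_dw''$ and $w\equiv_yw'$. This $w$ is as required.
\end{proof}

\begin{theorem}\label{th:dec}
Let $Q$ be finite and crown-free. A quasi-identity which fails in a $Q$-algebra fails in a finite one. Hence finitely presented $Q$-algebras are residually finite, and their word problem is uniformly solvable. The same holds for Boolean $Q$-algebras.
\end{theorem}

\begin{proof}
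By Proposition \ref{prop:frame} the quasi-identity fails under some assignment in an algebra $P(W)$. Let $\mathcal F$ be the finite set of values of its subterms, and put
\begin{equation}\label{eq:features}
f_xw=\{X\in\mathcal F:w\in\sigma_xX\}.
\end{equation}
By Lemma \ref{lem:filter}, $W/{\approx_V}$ with the relations $\approx_x$ is a finite frame. Each $X\in\mathcal F$ is a union of $\approx_V$-classes. Its $\approx_x$-saturation is $\sigma_xX$, because $\equiv_x$ refines $\approx_x$ and $\sigma_xX$ is a union of $\approx_x$-classes. So the quasi-identity fails in $P(W/{\approx_V})$. To decide a quasi-identity, search simultaneously for a proof and for a finite counterexample.
\end{proof}

\subsection{Schemes with a Crown}

Now let $Q$ have a crown. We shall write words along paths which wind around the cycle. Two adjacent edges of a path can be glued into one element of a frame, and this element then supplies a new path which goes around the other side of the cycle.

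\bigskip
\emph{A rewriting system}
\smallskip

Let $G$ be a finitely presented group with unsolvable word problem \cite{No,Bo}, and let $\iota$ be its identity. Let $S\subseteq G$ be a finite set containing $\iota$, the generators, their inverses, and the values of all prefixes of the relators. As a monoid, $G$ is presented by the generators $S$, the relation equating $\iota$ with the empty word, and all true equations $ab=c$ with $a,b,c\in S$.

For each $a\in S$ take three \emph{letters} of \emph{value} $a$: a plain letter $a$ and two \emph{heads} $\rh a$ and $\lh a$. For each true equation $ab=c$ in $S$ and each $h\in\{\rh c,\lh c\}$ take the rules
\begin{align*}
\text{split:}&& h&\longrightarrow\iota^{n-3}\,a\,\rh b, & h&\longrightarrow\lh a\,b\,\iota^{n-3},\\
\text{merge:}&& \rh a\,b&\longrightarrow\iota^{n-3}\,\rh c, & a\,\lh b&\longrightarrow\lh c\,\iota^{n-3}.
\end{align*}
Here $\iota^{n-3}$ is a string of $n-3$ plain letters. The two sides of a rule have the same value in $G$ and together have $n$ letters. A merge rule is determined by its left side, and this left side is not a factor of the right side of any rule.

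\bigskip
\emph{A presentation}
\smallskip

Put $e(i,1)=e_i$ and $e(i,-1)=e_{i-1}$. For $d=\pm1$ the set $e(i,d)$ contains $s_i$ and $s_{i+d}$, and
\begin{equation}\label{eq:adjacent}
e(i,d)\cap e(i+d,d)=s_{i+d}.
\end{equation}
Take generators $p_i$, $q_i$ and $[\ell,i,d]$, for all letters $\ell$, all $i\in\Zn$ and $d=\pm1$. For a word $u=\ell_1\dots\ell_k$ put $[u,i,d]=\prod_{j=1}^k[\ell_j,i+(j-1)d,d]$. Impose the following finitely many relations.

\begin{itemize}
\item[(R1)] $[\ell,i,d]$ is fixed by $\eps_{e(i,d)}$, both $p_i$ and $q_i$ are fixed by $\eps_{s_i}$, and $p_i\cdot q_i=0$.
\item[(R2)] $[h,i,d]\imp\eps_{e(i,d)}[u,i,-d]$ for each split rule $h\longrightarrow u$.
\item[(R3)] $[u,i,d]\imp[u',i,-d]$ for each merge rule $u\longrightarrow u'$.
\item[(R4)] $p_i\cdot[\ell,i,d]\imp p_{i+d}$ for each letter $\ell$ of value $\iota$.
\end{itemize}

Given a word $\omega=a_1\dots a_m$ over $S$, let $\ell_1\dots\ell_k$ be $\rh\iota\,a_1\dots a_m$. Define terms
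\[
\theta_k=q_k,\qquad \theta_{j-1}=\eps_{s_{j-1}}\big([\ell_j,j-1,1]\cdot\theta_j\big),\qquad \Theta_\omega=p_0\cdot\theta_0 .
\]

\begin{lemma}\label{lem:derive}
If $\omega$ has value $\iota$, then {\rm(R1)--(R4)} imply $\Theta_\omega=0$ in every $Q$-algebra.
\end{lemma}

\begin{proof}
We may work in an algebra $P(W)$. A \emph{node of sort $i$} is a $\equiv_{s_i}$-class, tagged with $i$. Each $w\in[\ell,i,d]$ gives an \emph{arrow} with label $\ell$ and sign $d$, from the node of sort $i$ containing $w$ to the node of sort $i+d$ containing $w$. Suppose $\Theta_\omega\neq\emptyset$. Then there is a directed path labeled $\rh\iota\,a_1\dots a_m$ from a node in $p_0$ to a node in $q_k$. We modify the path, keeping its ends fixed.

By (R2), any split rule may be applied to an arrow labeled by its left side. The $n-1$ new arrows have the opposite sign. Next consider two consecutive arrows of the same sign $d$, starting at sort $i$, whose labels form the left side $u$ of a merge rule. By (\ref{eq:adjacent}) the two elements of $W$ which give them have a gluing over $e(i,d)$ and $e(i+d,d)$. It lies in $[u,i,d]$ by (R1), so the rule may be applied by (R3). If the signs differ, first reverse the sign of the head by the split rule $\rh a\longrightarrow\iota^{n-2}\,\rh a$ or $\lh b\longrightarrow\lh b\,\iota^{n-2}$. So every rule can be applied regardless of signs, at the cost of further plain letters $\iota$ behind the head.

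The path always has exactly one head. Omitting the letters $\iota$ which appear behind it, the head can deposit its value and face either way, by $h\to c\,\rh\iota$ or $h\to\lh\iota\,c$. It can then cross any plain letter, by $\rh\iota\,b\to\rh b\to b\,\rh\iota$ or the mirror image. New letters never appear in front of it, so it can reach every position. There it can pick up a letter $a$, carry it across letters $\iota$, and merge it with the next letter $b$ if $ab\in S$. It can also split a value $c\in S$, including $c=\iota$, into any $a,b\in S$ with $ab=c$.

Thus each defining relation of the monoid $G$ can be applied, in either direction and at any place, to the sequence of values different from $\iota$ along the path. As $\omega$ has value $\iota$, we reach a path all of whose letters have value $\iota$. By (R4) its last node lies in $p_k$, contradicting $p_k\cdot q_k=0$.
\end{proof}

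\begin{lemma}\label{lem:model}
There are a frame $W$ and an assignment in $P(W)$ satisfying {\rm(R1)--(R4)} such that $\Theta_\omega\neq\emptyset$ whenever the value of $\omega$ is not $\iota$.
\end{lemma}

\begin{proof}
Form a multigraph on $G\times\Zn$, where the node $(g,i)$ has sort $i$. For each node $(g,i)$, each $d=\pm1$ and each letter $\ell$, of value $a$ say, there is an \emph{arrow} labeled $\ell$ from $(g,i)$ to $(ga,i+d)$. In addition there is one \emph{blank} edge between any two nodes of adjacent sorts. All these edges are distinct.

A \emph{polygon} consists of one node of each sort and, for each $i$, one edge between its nodes of sorts $i$ and $i+1$. Say that a polygon satisfies $[\ell,i,d]$ if it contains an arrow labeled $\ell$ from sort $i$ to sort $i+d$. It satisfies $p_i$ if it contains the node $(\iota,i)$, and $q_i$ otherwise. Let $W$ be the set of polygons obeying all the implications (R3), and assign to each generator the members of $W$ satisfying it.

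For any rule $u\longrightarrow u'$, any node and any sign $d$, follow $u$ from that node with sign $d$, and follow $u'$ with sign $-d$. The two paths end at the same node and form a \emph{rule polygon}. It belongs to $W$. Indeed, its directed paths of length two spell factors of $u$ or $u'$. So the only premise of (R3) it can satisfy is given by $u$ itself, and then it satisfies the conclusion.

Define $\equiv_x$ by the trace of $x$, using Lemma \ref{lem:short}. For the traces $\emptyset$, $\{v_i\}$, $\{v_i,v_{i+1}\}$ and $C$, equivalent polygons must share, respectively, nothing, the node of sort $i$, the edge between sorts $i$ and $i+1$, and everything.

To see that $W$ is a frame, it suffices to glue over two incomparable traces. Each prescribes a node or an edge, and compatibility says that they agree at a common sort if there is one. Complete these data to a polygon by arbitrary nodes and blank edges. The result lies in $W$ unless the data are two consecutive arrows spelling the left side of a merge rule. In that case take the rule polygon instead.

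Relations (R1), (R3) and (R4) hold by construction, and the split rule polygons witness (R2). Finally, follow $\ell_1\dots\ell_k$ from $(\iota,0)$ with sign $1$. Every arrow lies in a member of $W$. If $\omega$ does not have value $\iota$, downward induction shows that $\theta_j$ contains all members of $W$ through the $j$th node of this path. So $\Theta_\omega\neq\emptyset$.
\end{proof}

The algebra $P(W)$ is Boolean, so the two lemmas give the following.

\begin{theorem}\label{th:undec}
Let $Q$ be a finite scheme with a crown. The $Q$-algebra presented by {\rm(R1)--(R4)} has an unsolvable word problem; it is undecidable even whether a term equals $0$ in it. The same holds for the Boolean $Q$-algebra with this presentation.
\end{theorem}

\subsection{Polygons}

In dimension three, undecidability can be proved by a reduction whose positive instances hold in all algebras and whose negative instances fail in multivariate ones \cite{Ma}. For longer cycles no such reduction need exist.

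\begin{proposition}\label{prop:sep}
Let $Q$ be the $n$-gon, $n\geq4$. A quasi-identity which fails in a multivariate $Q$-algebra fails in a finite $Q$-algebra. Hence some decidable set separates the quasi-identities valid in all $Q$-algebras from those failing in a multivariate one.
\end{proposition}

\begin{proof}
For a failure in $P(T)$, define $f_x$ by (\ref{eq:features}) and put $f=(f_x)_{x\in Q}$. Identify $v$ with $\{v\}$. Fix $o\in T$, let $t^x$ agree with $t$ on $x$ and with $o$ elsewhere, and put $k_xt=(f(t^y))_{y\subseteq x}$. For a variable $v$, let $\tau_vt$ consist of $k_vt$ and the sets $\{k_et':t'\equiv_vt\}$ for the two pairs $e\ni v$. For a pair $e=\{u,v\}$ put $\tau_et=(k_et,\tau_ut,\tau_vt)$. Let $W$ be the finite set of sequences
\[
(ft,\ \tau_{e_0}r_0,\dots,\tau_{e_{n-1}}r_{n-1}),
\]
where $t,r_i\in T$, $f_xt=f_xr_i$ for $x\subseteq e_i$, and $\tau_{v_i}r_{i-1}=\tau_{v_i}r_i$. Each tuple $t$ gives such a sequence, with all $r_i=t$. For $x\neq\emptyset,V$ let $\equiv_x$ be agreement of the $\tau_x$-entries, and let $\equiv_\emptyset$ be total.

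Entries over disjoint sets can be glued by a tuple. The only other nontrivial case is that of adjacent pairs, say $\tau_{e_0}r_0$ and $\tau_{e_1}r_1$ with $\tau_{v_1}r_0=\tau_{v_1}r_1$. Choose $r\equiv_{v_1}r_0$ with $k_{e_1}r=k_{e_1}r_1$. Let $t$ agree with $r_0$ on $e_0$, with $r$ on $e_1$, and with $o$ elsewhere. Put $r_2=r_1^{v_2}$, $r_{n-1}=r_0^{v_0}$, and $r_i=o$ for the remaining $i$. Since $n\geq4$, this defines a gluing in $W$. So $W$ is a frame.

Send $X\in\mathcal F$ to the set of sequences with $X\in f_Vt$. Its $\equiv_x$-saturation is the set of sequences with $X\in f_xt$, because $\tau_x$ determines $f_x$ and every $\tau_x$-entry comes from a tuple. So the failure persists in $P(W)$.

For the last assertion, note that validity in multivariate algebras is validity of a many-sorted first-order sentence. Search simultaneously for a proof of that sentence and for a finite counterexample. One search must succeed; accept if the first succeeds first.
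\end{proof}

\section{Representation without Crowns}\label{sec:pos}

A \emph{covering} of a connected frame $W$ is a map $\lambda:D^V\to W$, with $D\neq\emptyset$, such that for all $x\in Q$:
\begin{itemize}
\item[(i)] $t|x=t'|x$ implies $\lambda t\equiv_x\lambda t'$;
\item[(ii)] if $\lambda t\equiv_xw$, then $w=\lambda t'$ for some $t'$ with $t'|x=t|x$.
\end{itemize}
A covering is onto, and $\lambda^{-1}$ embeds $P(W)$ into the multivariate algebra $P(D^V)$.

\begin{lemma}\label{lem:cover}
Every full connected frame $W$ has a covering. If $V$ and $W$ are finite, $D$ may be taken finite.
\end{lemma}

\begin{proof}
For $j\in D$ let $t[x,j]$ be the tuple which agrees with $t$ on $x$ and has value $j$ elsewhere.

Take $D=\kappa=2^\mu$, with $\mu$ infinite and $\mu\geq|V|,|W|$. List all triples $(t,x,w)$ in a sequence of length $\kappa$. We build a partial map satisfying (i), labeling at most two new tuples at each stage. At the stage $(t,x,w)$, suppose first that $t$ has no label. The pairs $(y,\lambda r)$ with $r$ labeled and $r|y=t|y$ are compatible by (i). Label $t$ by a gluing, or arbitrarily if there are no such pairs. Next, if $x\neq V$ and $\lambda t\equiv_xw$, choose $j$ occurring in no labeled tuple and label $t[x,j]$ by $w$. If this tuple agrees on $y$ with an earlier tuple $r$, then $y\subseteq x$, so $\lambda r\equiv_y\lambda t\equiv_yw$. Thus (i) is preserved, and in the end $\lambda$ is a covering.

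In the finite case take $D=\{1,\dots,N\}$ and choose maps $r_y:D^y\to W$, $y\in Q$, with independent uniformly random values. Call $j$ \emph{good} for $(t,x,w)$ if $r_y(t[x,j]\,|\,y)=w$ for all $y\not\subseteq x$. For distinct $j$ these events are independent, and each has probability at least $|W|^{-|Q|}$. So the probability that some triple has no good $j$ is at most
\[
N^{|V|}\,|Q|\,|W|\,\big(1-|W|^{-|Q|}\big)^N,
\]
which is less than $1$ for large $N$. Fix maps for which every triple has a good $j$.

Define $\lambda_x:D^x\to W$ by recursion on $x$, so that $\lambda_xt\equiv_y\lambda_y(t|y)$ for all $y\subsetneq x$ in $Q$. Take $\lambda_xt=r_xt$ if this meets the requirement. Otherwise take a gluing of the pairs $(y,\lambda_y(t|y))$, which are compatible by recursion. Then $\lambda=\lambda_V$ satisfies (i). For (ii), let $\lambda t\equiv_xw$ and put $t'=t[x,j]$ with $j$ good. For $y\subseteq x$ we have $\lambda_y(t'|y)\equiv_yw$. For $y\not\subseteq x$, induction on $y$ shows that the value $r_y(t'|y)=w$ meets the requirement and is chosen. Hence $\lambda t'=w$.
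\end{proof}

\begin{theorem}[Representation Theorem]\label{th:rep}
Let $Q$ be a crown-free scheme, finite or infinite. A $Q$-algebra is representable iff it satisfies the fusion law. If the scheme and the algebra are finite, finitely many multivariate factors with finite domains suffice.
\end{theorem}

\begin{proof}
Necessity was shown in Section \ref{sec:alg}. Conversely, Proposition \ref{prop:frame} embeds the algebra into $P(W)$ with $W$ full. The $\equiv_\emptyset$-classes of $W$ are full connected frames, and $P(W)$ is the product of their set algebras. Apply Lemma \ref{lem:cover} to each.
\end{proof}

If $0\neq1$ and $\eps_\emptyset\phi=1$ for all $\phi\neq0$, the frame of ideals is connected, and one multivariate algebra suffices. This applies to every nontrivial $(\Phi;E)$ indexed as in Subsection \ref{sub:struct}, provided that its scheme is crown-free and the fusion law holds.

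\section{Representation in the Presence of a Crown}\label{sec:neg}

In this section $Q$ is any scheme with a crown. Let $\mathbb V$ be the variety generated by the multivariate $Q$-algebras.

\subsection{Algebras of Binary Relations}

For $U\neq\emptyset$ let $\Rel(U)$ be the algebra of all binary relations on $U$, with intersection $\wedge$, composition $\cp$, converse $\cv$, and the identity, full and empty relations $1',\top,\bot$. An algebra $J$ of this signature is \emph{representable} if it embeds into a product of algebras $\Rel(U)$. Let $\mathbb W$ be the variety which these generate. We use three known theorems.

\begin{itemize}
\item[(B1)] It is undecidable whether a finite $J$ is representable \cite{HH,HJ}. For the range of signatures covered, see also the introduction of \cite{HJS}.
\item[(B2)] $\mathbb W$ is not finitely based \cite{HM}.
\item[(B3)] In the signature $(\wedge,\cp,\cv,1')$, some algebra of relations $J_0$ has a homomorphic image $J_1$ which is not isomorphic to an algebra of relations \cite{AB}.
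\end{itemize}

\begin{lemma}\label{lem:nonvar}
$\mathbb W$ contains an algebra which is not representable.
\end{lemma}

\begin{proof}
For $J_0,J_1$ as in (B3), let $\widehat J_k$ consist of the down-sets of $J_k$. Operations are computed elementwise and then closed downwards; $1'$ becomes its principal down-set, $\top=J_k$ and $\bot=\emptyset$. Then $\widehat J_1$ is a homomorphic image of $\widehat J_0$. It is not representable, since its principal down-sets form a copy of $J_1$.

It remains to represent $\widehat J_0$. Let $J_0$ consist of relations on $U$, and fix $a\in J_0$. Each $b\in J_0$ acts coordinatewise as a relation on the power $U^a$, and this is a homomorphism. The two projections $a\to U$ are related by $b$ iff $a\subseteq b$. Send a down-set $X$ to the union of the relations given by its members. This preserves all operations, except that $\top$ goes to an equivalence relation. Restrict to the class containing the two projections. We obtain a homomorphism into some $\Rel(U')$, under which $X$ relates the projections iff $a\in X$. As $a$ varies, these homomorphisms separate the down-sets.
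\end{proof}

\subsection{Coding}

For any $J$ of the signature of $\Rel(U)$, define $\rho:J^n\to J^n$ by
\[
(\rho\mathbf a)_i=a_i\wedge(a_{i+1}\cp\dots\cp a_{i+n-1})\cv,
\]
with brackets to the left. For $a\in J$ put $a^{[i]}=\rho(\top,\dots,a,\dots,\top)$, with $a$ in position $i$. Let $A(J)$ have universe $\rho(J^n)$, with $\mathbf a\cdot\mathbf b=\rho(\mathbf a\wedge\mathbf b)$, $1=\top^{[0]}$ and $0=\bot^{[0]}$. According as the trace of $x$ is $C$, $\{v_i,v_{i+1}\}$, $\{v_i\}$ or $\emptyset$, let $\eps_x\mathbf a$ be
\[
\mathbf a,\qquad a_i^{[i]},\qquad(a_i\cp\top)^{[i]},\qquad(\top\cp a_0\cp\top)^{[0]}.
\]
The construction is given by terms. So it preserves products, embeddings and surjections, and each identity of $A(J)$ is equivalent to $n$ identities of $J$.

For $J=\Rel(U)$, give the variables in $C$ the domain $U$ and all other variables one-element domains. Associate with $\mathbf a$ the set of tuples $t$ such that $(t(v_i),t(v_{i+1}))\in a_i$ for all $i$. Then $\rho\mathbf a$ lists the projections of this set to the pairs $(v_i,v_{i+1})$, and it defines the same set. This identifies $A(\Rel(U))$ with a subalgebra of a multivariate algebra.

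Put $\delta_i=(1')^{[i]}$ and $a\diamond b=(a\cp b)\cv$. Call $J$ \emph{admissible} if $A(J)$ is a $Q$-algebra and the following hold for all $a,b\in J$ and $i\in\Zn$.

\begin{itemize}
\item[(K1)] $(a\wedge b)^{[i]}=a^{[i]}\cdot b^{[i]}$, $\top^{[i]}=1$, $\bot^{[i]}=0$, and the $i$th entry of $a^{[i]}$ is $a$.
\item[(K2)] $\eps_{e_i}\big(a^{[j]}\cdot b^{[k]}\cdot\prod_{l\neq i,j,k}\delta_l\big)=(a\diamond b)^{[i]}$ whenever $j$ precedes $k$ in the list $i+1,\dots,i+n-1$.
\item[(K3)] $\eps_{s_i}\big(\prod_l\delta_l\big)=1$.
\item[(K4)] $a\cp1'=1'\cp a=(a\cv)\cv=a$ and $(1')\cv=1'$.
\end{itemize}

There are only finitely many traces, so admissibility amounts to finitely many identities of $J$. They hold in $\Rel(U)$ by the description above. In an admissible $J$ we have $a\cv=a\diamond1'$ and $a\cp b=(a\diamond b)\diamond1'$. By (K2), each $a^{[i]}$ is then fixed by $\eps_{e_i}$.

\subsection{Decoding}

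Let $J$ be admissible and let $\pi:B\to A(J)$ be a surjective homomorphism of $Q$-algebras. Choose $\Delta_l\in B$ with $\pi\Delta_l=\delta_l$, and put $Z=\prod_i\eps_{s_i}(\prod_l\Delta_l)$. Then $\pi Z=1$. Let $h:B\to P(T)$ be a homomorphism into a multivariate algebra, and let $t^*\in hZ$.

From now on we consider only tuples which agree with $t^*$ on $\bigcap_ie_i$. Write $t_i=t|s_i$, and call such a restriction an \emph{$i$-value}. By Lemma \ref{lem:short}, a variable outside $\bigcap_ie_i$ lies in at most two of the $e_i$, and these are adjacent. Hence any choice of $l$-values $u_l$, $l\in\Zn$, extends to a tuple. Moreover, if for each $l$ a tuple $r^l$ extends $u_l$ and $u_{l+1}$, then a single tuple agrees with each $r^l$ on $e_l$.

For $\phi\in A(J)$ write $t\models\phi$ if $t\in hY$ for some $Y\in B$ with $\pi Y\imp\phi$. The elements satisfied by $t$ form an ideal. If $t\models\phi$ and $t'|x=t|x$, then $t'\models\eps_x\phi$. A pair of values $(u_l,u_{l+1})$ \emph{carries} $a$ if some tuple extending it satisfies $a^{[l]}$. It \emph{forces} $a$ if every such tuple does.

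\begin{lemma}\label{lem:force}
Let values $u_l$ be given, and let $i,j,k$ be as in {\rm(K2)}. Suppose that $(u_l,u_{l+1})$ carries $a$ for $l=j$, carries $b$ for $l=k$, and carries $1'$ for all other $l\neq i$. Then $(u_i,u_{i+1})$ forces $a\diamond b$.
\end{lemma}

\begin{proof}
Let $t$ extend $(u_i,u_{i+1})$. Some tuple agrees with $t$ on $e_i$, and on each other $e_l$ with a tuple witnessing the hypothesis. It satisfies all the factors in (K2). So $t\models(a\diamond b)^{[i]}$.
\end{proof}

A \emph{point} is a tuple satisfying all $\delta_l$. If $t\in hZ$, each $t_i$ equals $p_i$ for some point $p$. Let $g(a)$ be the set of pairs $(p,q)$ of points such that $(p_j,q_{j+1})$ carries $a$ for some $j$.

\begin{lemma}\label{lem:lax}
If $(p,q)\in g(a)$, then $(p_k,q_{k+1})$ forces $a$ for every $k$. The relation $g(\top)$ is full, $g(1')$ is reflexive, and
\[
g(a\cv)=g(a)\cv,\qquad g(a\wedge b)=g(a)\cap g(b),\qquad g(a)\cp g(b)\subseteq g(a\cp b).
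\]
\end{lemma}

\begin{proof}
Let $(p_j,q_{j+1})$ carry $a$, and let $i\neq j$. Apply Lemma \ref{lem:force} to the values $p_{i+1},\dots,p_j,q_{j+1},\dots,q_i$, with one of its two labels equal to $1'$. It shows that $(q_i,p_{i+1})$ forces $a\cv$. Given $k$, choose $i\neq j,k$ and repeat the argument; then $(p_k,q_{k+1})$ forces $a$. Together with (K1), this gives all assertions but the last. If $(p,r)\in g(a)$ and $(r,q)\in g(b)$, apply Lemma \ref{lem:force} to $p_0,r_1,q_2,\dots,q_{n-1}$. It gives $(q,p)\in g(a\diamond b)$.
\end{proof}

Thus $g(1')$ is an equivalence relation respected by every $g(a)$. Let $U$ be its set of classes, and regard $g$ as a map into $\Rel(U)$. Let $\xi$ be a term built by $\wedge$ and $\diamond$ from the three constants and names of elements of $J$. Write $\xi^J$ for its value in $J$, and $\xi^g$ for its value in $\Rel(U)$ when the name of $a$ is read as $g(a)$. By Lemma \ref{lem:lax} and induction,
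\begin{equation}\label{eq:lax}
\xi^g\subseteq g(\xi^J).
\end{equation}

Define $X^i_\xi\in B$ as follows. For the name of $a$ take any preimage of $a^{[i]}$. For $1',\top,\bot$ take $\Delta_i,1,0$. Further put
\[
X^i_{\xi\wedge\zeta}=X^i_\xi\cdot X^i_\zeta,\qquad
X^i_{\xi\diamond\zeta}=\eps_{e_i}\Big(Z\cdot X^{i+1}_\xi\cdot X^{i+2}_\zeta\cdot\prod_{l\neq i,i+1,i+2}\Delta_l\Big).
\]
By (K1) and (K2), $\pi X^i_\xi=(\xi^J)^{[i]}$.

\begin{lemma}\label{lem:witness}
If $t\in hX^i_\xi$, and $p,q$ are points with $p_i=t_i$ and $q_{i+1}=t_{i+1}$, then $(p,q)\in\xi^g$.
\end{lemma}

\begin{proof}
Use induction on the term. Only the case $\xi\diamond\zeta$ is not immediate. Take $t'$ which agrees with $t$ on $e_i$ and lies in the images of all the displayed factors. Since $t'\in hZ$, there are points $r,r'$ with $r_{i+2}=t'_{i+2}$ and $r'_{i+3}=t'_{i+3}$. By induction $(q,r)\in\xi^g$ and $(r,r')\in\zeta^g$. All consecutive pairs in the list $r'_{i+1},r'_{i+2},t'_{i+3},\dots,t'_{i+n}$ carry $1'$, and $t'_{i+n}=p_i$. By Lemma \ref{lem:force}, $p$ and $r'$ are equal in $U$. Hence $(p,q)\in(\xi^g\cp\zeta^g)\cv$.
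\end{proof}

\begin{proposition}\label{prop:transfer}
Let $J$ be admissible. Then $A(J)$ is representable iff $J$ is representable, and $A(J)\in\mathbb V$ iff $J\in\mathbb W$.
\end{proposition}

\begin{proof}
Both implications from right to left follow from the preservation properties of the construction.

Let $A(J)$ be representable. Take $B=A(J)$ and let $\pi$ be the identity. Then $Z=1$, $t\models\phi$ means $t\in h\phi$, and $X^i_{a\diamond b}=(a\diamond b)^{[i]}$. So $g(\bot)$ is empty, and Lemma \ref{lem:witness} gives $g(a\diamond b)\subseteq g(a)\diamond g(b)$. By Lemma \ref{lem:lax}, $g$ is a homomorphism for every choice of $h$ and $t^*$. If $a\neq b$, choose these so that $t^*$ lies in exactly one of $ha^{[0]}$ and $hb^{[0]}$. For points with $p_0=t^*_0$ and $q_1=t^*_1$, the pair $(p,q)$ lies in exactly one of $g(a)$ and $g(b)$. So $J$ is representable.

Now let $A(J)\in\mathbb V$. We may take $B$ to be a subalgebra of a product $\prod_jP(T_j)$ of multivariate algebras. Let $\xi=\zeta$ arise from an identity of $\mathbb W$ by substituting names, and put $a=\xi^J$, $b=\zeta^J$. By symmetry and (K1) it suffices to prove $a^{[0]}\imp b^{[0]}$.

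Put $X=Z\cdot X^0_\xi$, so that $\pi X=a^{[0]}$. We may assume $X\neq0$. Let $K$ be the nonempty set of pairs $(j,t)$ with $t$ in the $j$th component of $X$. Regard $T=\prod_{(j,t)\in K}T_j$ as a space of tuples, by multiplying the domains of each variable. Then $hY=\prod_{(j,t)\in K}Y_j$ defines a homomorphism $B\to P(T)$. The tuple $t^*=(t)_{(j,t)\in K}$ lies in $hY$ iff $X\imp Y$. In particular $t^*\in hZ$.

Choose points with $p_0=t^*_0$ and $q_1=t^*_1$. By Lemma \ref{lem:witness} and (\ref{eq:lax}),
\[
(p,q)\in\xi^g=\zeta^g\subseteq g(b).
\]
So $t^*\models b^{[0]}$ by Lemma \ref{lem:lax}. This gives $Y$ with $X\imp Y$ and $\pi Y\imp b^{[0]}$, whence $a^{[0]}\imp b^{[0]}$.
\end{proof}

\begin{theorem}\label{th:neg}
Let $Q$ have a crown. Then some $Q$-algebra satisfies all identities of the multivariate algebras but is not representable. If $Q$ is finite, these identities have no finite basis, and representability of finite $Q$-algebras is undecidable.
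\end{theorem}

\begin{proof}
For the first claim apply Proposition \ref{prop:transfer} to the algebra of Lemma \ref{lem:nonvar}. A finite basis of $\mathbb V$ would translate into finitely many identities which, together with admissibility, define $\mathbb W$. This contradicts (B2). Finally, given a finite $J$, we can check admissibility and compute $A(J)$. Since $J$ is representable iff it is admissible and $A(J)$ is representable, (B1) gives the last claim.
\end{proof}

\section{Finite Schemes}\label{sec:class}

\begin{theorem}[Classification Theorem]\label{th:main}
For a finite scheme $Q$ the following are equivalent.
\begin{enumerate}
\item $Q$ has no crown.
\item Every finitely presented $Q$-algebra has a solvable word problem.
\item Every finitely presented $Q$-algebra is residually finite.
\item Every $Q$-algebra satisfying the fusion law is representable.
\item The representable $Q$-algebras form a variety.
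\item The identities of the multivariate $Q$-algebras have a finite basis.
\item Representability of finite $Q$-algebras is decidable.
\item Every finite representable $Q$-algebra embeds into a finite product of multivariate algebras with finite domains.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorems \ref{th:dec} and \ref{th:rep}, item 1 implies all the others. Item 3 implies item 2 by a simultaneous search for proofs and finite quotients, and item 2 implies item 1 by Theorem \ref{th:undec}. Each of items 4 to 7 implies item 1 by Theorem \ref{th:neg}.

Assume item 8. Then the finite representable algebras are recursively enumerable. So are the finite non-representable ones, by the completeness theorem. Indeed, the existence of a homomorphism into a multivariate algebra separating two given elements is satisfiability of a many-sorted first-order sentence, with one relation symbol for each element of the algebra. So item 7 holds.
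\end{proof}

\begin{theorem}\label{th:two}
Let $Q$ be a finite scheme. Every $Q$-algebra is representable iff every member of $Q$ has at most two lower covers.
\end{theorem}

\begin{proof}
Assume the condition on covers. By the proof of Theorem \ref{th:rep}, it suffices to show that every frame is full. Given a nonempty compatible family $(x_k,w_k)$, define elements $u_x$ recursively so that $u_x\equiv_yu_y$ for $y\subseteq x$. If $x\subseteq x_k$ for some $k$, take $u_x=w_k$; compatibility gives the requirement. Otherwise let $u_x$ glue the pairs $(y,u_y)$ for the one or two lower covers $y$ of $x$, which are compatible by recursion. Then $u_V$ glues the given family.

Conversely, let all $Q$-algebras be representable. Then $Q$ has no crown, by Theorem \ref{th:neg}. Suppose that $x$ has three lower covers $y_1,y_2,y_3$. A member of $Q$ containing two of them contains $x$, and hence all three. On
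\[
W=\{a\in\mathbb Z_2^3:a_1+a_2+a_3=0\}
\]
put $a\equiv_zb$ iff $a_k=b_k$ for all $k$ with $y_k\subseteq z$. Any two coordinates can be prescribed freely, so $W$ is a frame. The set $X_k=\{a\in W:a_k=1\}$ is fixed by $\sigma_{y_k}$. By (H1) we may assume $y_1\cap(y_2\cup y_3)\subseteq y_2$. The set $s=y_1\cap y_2$ contains no $y_k$, so $\sigma_sX_1=W$. The fusion law would give
\[
\emptyset=\sigma_\emptyset(X_1\cap X_2\cap X_3)=\sigma_\emptyset(X_2\cap X_3)=W.
\]
So $P(W)$ is not representable, a contradiction.
\end{proof}

\section{Summary}

We fixed a finite lattice of questions and studied the information algebras over it. If the lattice has no crown, its questions can be removed one at a time, which yields finite counterexamples and solves the word problem. If it has a crown, pairwise commutation already suffices to simulate an arbitrary finitely presented group.

The same condition governs the relation to databases. The axioms of information algebras characterize the representable algebras precisely when no question has more than two lower covers. For the other crown-free lattices, the fusion law is all that is missing. In the presence of a crown, no system of identities characterizes representability, and no algorithm recognizes it on finite algebras. We have not addressed representations preserving the second lattice operation of a distributive algebra, or the decidability of representability with finite domains when there is a crown.

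\end{document}
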